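# Balanced Ambidextrous Bounds for Pessimistic Cardinality Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic cardinality estimation asks for a guaranteed upper bound on the size of a join. The entropic approach needs bounds on $pH(Y|X)+I(X;Y)+qH(X|Y)$ for a random row $(X,Y)$ of a binary relation. Lin and Wang obtained such bounds for $p,q\ge1$ by counting claw pairs, and later by counting caterpillars.

We replace these counts with *balanced moments*, which give the best possible bound for every relation and all $p,q>0$ with $p+q>1$. For fixed $(p,q)$, they can be approximated from above in near-linear time. On joins of binary relations, the resulting linear program is never looser than the one built from degree-weighted counts of *all* trees. For every $\varepsilon>0$, there are a cycle query and relations with $N\to\infty$ rows on which ours is off by a constant factor while the tree program is off by $\Omega(N^{1-\varepsilon})$. We also prove a converse. Among valid estimators that see each relation separately, only up to color refinement, and that are submultiplicative under tensor powers, ours is the smallest on every input.

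## 1 Introduction

A query optimizer compares execution plans by the sizes of the tables they would create. Underestimating one of these sizes can lead to a very expensive plan, so guaranteed upper bounds are valuable. They should be computable from a few statistics of each relation, collected before the query is known.

Triangle counting shows how such bounds have developed. Let
$$\#_3:=|R_1(A,B)\wedge R_2(B,C)\wedge R_3(C,A)|.$$
From the table sizes alone, Atserias, Grohe, and Marx [4] obtain $\#_3^2\le|R_1||R_2||R_3|$. The PANDA bounds [3] also use maximum degrees, as in $\#_3\le|R_1|\max_b\deg_{R_2}(b)$. The $\ell_p$-bounds of Abo Khamis, Nakos, Olteanu, and Suciu [2] use norms of degree sequences, as in $\#_3^3\le\prod_i\sum_a\deg_{R_i}(a)^2$.

### 1.1 From claws to caterpillars

Each of these bounds rests on an entropy inequality for a single relation. Let $(X,Y)$ be a random row of $R\subseteq A\times B$ with probability mass function (pmf) $P$, and put
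$$\Phi_{p,q}(P):=pH(Y|X)+I(X;Y)+qH(X|Y).$$
The inequality of [2] is $\Phi_{p,1}(P)\le\ln\sum_a\deg(a)^p$ for $p\ge0$. For integer $p$, the sum counts stars, or claws. Lin and Wang [13, Theorem 3] counted pairs of claws and proved the *ambidextrous* bound
$$\Phi_{p,q}(P)\le\ln M_{p,q}(R),\qquad M_{p,q}(R):=\sum_{(a,b)\in R}\deg(a)^{p-1}\deg(b)^{q-1},\tag{1}$$
for $p,q\ge1$.

Their sequel [14, Theorem 7] sums products of degrees over paths with three, four, and five vertices, which amounts to counting caterpillars. In their experiments, an overestimate by a factor $x$ with claws shrinks to about $x^{3/4}$ with claw pairs and about $x^{3/5}$ with caterpillars. To our knowledge, these are the strongest bounds of this kind in the cardinality estimation literature. They leave open how much more can be gained, whether from larger trees or from other statistics.

### 1.2 Our contributions

We keep the sum over rows in (1) and change the degrees. A *weighting* is a strictly positive pmf $W$ on $R$, with marginals $W(a)$ and $W(b)$. For $p,q\ge1$, define
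$$M_{p,q}(R;W):=\sum_{(a,b)\in R}\Bigl(\frac{W(a)}{W(a,b)}\Bigr)^{p-1}\Bigl(\frac{W(b)}{W(a,b)}\Bigr)^{q-1}.\tag{2}$$
The uniform weighting gives $M_{p,q}(R)$. The *balanced moment* is $S_{p,q}(R):=\inf_WM_{p,q}(R;W)$.

For example, take the relation $\{(1,2),(3,2),(3,4)\}$ of [13] with weights proportional to $(1,z,1)$. For $p=q=2$, (2) equals $2(1+z)+(1+1/z)^2$. This is $8$ at $z=1$, and its minimum $7.729\ldots$ occurs at $z^3=z+1$.

Our main theorem (Theorem 3) extends the definition to all $p,q>0$ with $p+q>1$ and shows that
$$\max_P\Phi_{p,q}(P)=\ln S_{p,q}(R).\tag{3}$$
For fixed $(p,q)$, an upper bound within a factor $e^\varepsilon$ of $S_{p,q}(R)$ takes $O(\log(2|R|/\varepsilon))$ passes over $R$. One consequence of (3) is
$$\#_3^3\le S_{3/2,3/2}(R_1)\,S_{3/2,3/2}(R_2)\,S_{3/2,3/2}(R_3).\tag{4}$$

We then determine what balanced moments achieve for joins of binary relations.

- **They beat all trees by a polynomial factor.** On suitable graphs with $N$ rows, our cycle bounds are within a constant factor of the truth. The linear program that uses all trees and all nonnegative degree exponents overshoots by $\Omega(N^{1/14})$ for triangles, and by $\Omega(N^{1-\varepsilon})$ for long cycles (Theorem 6).
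- **The wider range of $(p,q)$ matters.** It can save a factor of order $\sqrt N$ on a triangle query (Example 7).
- **They are optimal in a class that contains the bounds above.** Our bound equals the growth rate of the largest join among relations that color refinement cannot distinguish from tensor powers of the inputs (Theorem 8). Hence no valid estimator that respects this equivalence and is submultiplicative under tensor powers is ever smaller (Corollary 9).
- **Few statistics are needed.** For a fixed number of query variables and fixed $\varepsilon$, polylogarithmically many numbers per relation give our bound to within $e^\varepsilon$ (Proposition 14).

Several ingredients are known in other settings. For $p,q>1$, the duality between entropy and Brascamp–Lieb inequalities [6] identifies $S_{p,q}^{1/(p+q-1)}$ with a mixed operator norm of the adjacency matrix. Boyd [5] computes such norms by a power method, and Liu and Lu [15] certify them by edge labelings closely related to our weightings. Our iteration is of Blahut–Arimoto type, and its analysis follows the relative smoothness method [12, 16]. The converse uses the normal relations of [1], which also underlie the tightness theorem for $\ell_p$-bounds in [2].

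CorrBound [17] and PartBound [11] improve estimates in another direction, by recording how the values of different relations line up. We do not claim to dominate them.

Section 2 recalls the framework and the tree bounds. Section 3 proves the balanced bounds and compares the two. Section 4 proves the converse.

## 2 The Existing Tree-Counting Framework

This section fixes notation and defines a baseline that is at least as strong as the bounds of [2, 13, 14] on binary relations.

### 2.1 The three steps as a linear program

A *relation* is a finite nonempty set $R\subseteq A\times B$ in which every value of $A$ and of $B$ occurs. We view it as a bipartite graph. A *query* $Q$ is a conjunction of atoms $R_e(u_e,v_e)$ with $u_e\ne v_e$. Its set of variables is $V$, and $Q(\mathbf R)$ is the set of satisfying assignments on the input $\mathbf R=(R_e)_e$.

The framework of [2] has three steps. First, draw a uniform element of $Q(\mathbf R)$, assumed nonempty, and let $h(U)$ be the entropy of its coordinates in $U\subseteq V$. Then $h(V)=\ln|Q(\mathbf R)|$. Second, note that $h$ is a *polymatroid*: it is monotone and submodular, and $h(\emptyset)=0$. Third, for each atom $R(u,v)$, bound
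$$\Phi_{p,q}(h;u,v):=(p+q-1)h(uv)+(1-p)h(u)+(1-q)h(v)$$
by a statistic of $R$. This expression is $\Phi_{p,q}$ of the random row in coordinates $(u,v)$.

Maximizing $h(V)$ over all polymatroids that obey the constraints of the third step gives an upper bound on $\ln|Q(\mathbf R)|$. We write $h(v|u):=h(uv)-h(u)$.

### 2.2 Proof of tree bounds

Let $T$ be a tree, possibly a single vertex, with color classes $T_A$ and $T_B$. Give each vertex $w$ a real exponent $x_w\ge0$. The *tree moment* is
$$M_{T,x}(R):=\sum_\varphi\prod_{w\in T}\deg(\varphi(w))^{x_w},$$
where $\varphi$ runs over the maps that send $T_A$ into $A$, $T_B$ into $B$, and edges to rows. Its *order* is
$$(p,q):=\Bigl(|T_B|+\sum_{w\in T_A}x_w,\ |T_A|+\sum_{w\in T_B}x_w\Bigr).$$
A vertex gives the statistics of [2], an edge gives (1), and paths give the caterpillar moments. The argument of [14] applies to any tree.

**Proposition 1 (tree bounds).** *If $M_{T,x}$ has order $(p,q)$, then $\Phi_{p,q}(P)\le\ln M_{T,x}(R)$ for every pmf $P$ on $R$.*

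*Proof.* Root $T$, by symmetry at a vertex of $T_A$. Draw the image of the root from $P(a)$. Draw the image of each other vertex from $P(b|a)$ or $P(a|b)$, given the image of its parent. The random map $\varphi$ has entropy
$$H(\varphi)=H(X)+|T_B|H(Y|X)+(|T_A|-1)H(X|Y)=\Phi_{|T_B|,|T_A|}(P).$$
Each $\varphi(w)$ is distributed as $X$ or as $Y$. Also, $H(Y|X)\le\mathbb E\ln\deg(X)$ and $H(X|Y)\le\mathbb E\ln\deg(Y)$. Hence
$$\Phi_{p,q}(P)\le H(\varphi)+\mathbb E\ln\prod_w\deg(\varphi(w))^{x_w}\le\ln M_{T,x}(R),$$
where the last step is Jensen's inequality. ∎

Let $\mathrm{Tree}(Q,\mathbf R)$ be the maximum of $e^{h(V)}$ when every atom is constrained by every tree moment. The maximum-degree constraints follow as limits.

## 3 The New Balanced Bounds

We first prove (3) and derive (4). We then compare the resulting linear program with $\mathrm{Tree}$, and close with an example that needs exponents below $1$.

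### 3.1 Proof of the balanced bounds

Call $(p,q)$ *admissible* if $p,q>0$ and $p+q>1$. For such a pair, set
$$s:=p+q-1,\qquad\mu:=\min\{1,p,q,s\},\qquad L:=\max\{1,p,q,s\},\qquad\kappa:=L/\mu.$$
The *score* and the *moment* of a weighting $W$ are
$$g_W(a,b):=\frac{W(a)^{p-1}W(b)^{q-1}}{W(a,b)^s},\qquad M_{p,q}(R;W):=\bigl(\mathbb E_W\,g_W^{1/\mu}\bigr)^\mu.$$
For $p,q\ge1$ we have $\mu=1$, and this is (2). As before, $S_{p,q}(R)$ is the infimum over $W$. We write $D$ for Kullback–Leibler divergence and drop the subscripts $p,q$ when they are fixed.

**Lemma 2 (sandwich).** *For every pmf $P$ on $R$ and every weighting $W$,*
$$\mu D(P\|W)\le\mathbb E_P\ln g_W-\Phi(P)\le LD(P\|W).\tag{5}$$
*Moreover, $g_W(a,b)\ge W(a,b)^{-\mu}$ and $\Phi(P)\le LH(P)$.*

*Proof.* If $0\le x,y\le z$, then
$$\mu z\le sz+(1-p)x+(1-q)y\le Lz.$$
Indeed, the middle expression is affine in $(x,y)$ and equals $sz,qz,pz,z$ at the four corners of the square. Apply this with $(z,x,y)$ equal to each of
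$$\bigl(D(P\|W),D(P_X\|W_X),D(P_Y\|W_Y)\bigr),$$
$$\bigl(-\ln W(a,b),-\ln W(a),-\ln W(b)\bigr),\qquad\bigl(H(X,Y),H(X),H(Y)\bigr).$$
The first triple qualifies by data processing. The middle expression becomes $\mathbb E_P\ln g_W-\Phi(P)$, $\ln g_W(a,b)$, and $\Phi(P)$, respectively. ∎

**Theorem 3 (main).** *Let $(p,q)$ be admissible and let $R$ be a relation with $N$ rows.*

1. *For every random row $(X,Y)$ of $R$ and every weighting $W$,*
$$pH(Y|X)+I(X;Y)+qH(X|Y)\le\ln M_{p,q}(R;W).$$
2. *Exactly one weighting $W_*$ has a constant score. That constant is $S_{p,q}(R)$, and (3) holds.*
3. *Let $W_0$ be uniform and let $W_{j+1}\propto W_j\,g_{W_j}^{1/L}$. If $0<\varepsilon\le1$ and $j\ge3\kappa^2\ln(6\kappa N/\varepsilon)$, then*
$$S_{p,q}(R)\le M_{p,q}(R;W_j)\le e^\varepsilon S_{p,q}(R).$$
*Each step takes $O(N)$ arithmetic operations, counting a real power as one operation.*

*Proof.* For $c>0$, let $W^{(c)}$ be the weighting proportional to $Wg_W^{1/c}$. Expanding the divergences gives
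$$\mathbb E_P\ln g_W-cD(P\|W)=c\ln\mathbb E_Wg_W^{1/c}-cD(P\|W^{(c)}).\tag{6}$$
Part 1 follows from the left half of (5) and from (6) with $c=\mu$.

For part 2, rewrite the left half of (5) as
$$\Phi(P)-\mu H(P)\le\mathbb E_P\ln(g_WW^\mu),$$
with equality at $P=W$. On positive pmfs, $\Phi-\mu H$ is therefore a minimum of linear functions. By continuity, it is concave on all pmfs.

Suppose that $P$ vanishes on some row, and mix in a small fraction $\delta$ of the uniform pmf. By concavity, $\Phi-\mu H$ drops by at most $O(\delta)$, whereas $H$ grows by $\Omega(\delta\ln(1/\delta))$. So $P$ does not maximize $\Phi$. A maximizer $W_*$ exists by compactness, and it must be a weighting.

Write $W^+:=W^{(L)}$. The right half of (5), identity (6) at $P=W^+$, and Jensen's inequality give
$$\Phi(W^+)\ge L\ln\mathbb E_Wg_W^{1/L}\ge\mathbb E_W\ln g_W=\Phi(W).\tag{7}$$
At $W=W_*$, Jensen's inequality must be tight, so the score is the constant $e^{\Phi(W_*)}$. Thus $M(R;W_*)=e^{\Phi(W_*)}$. By part 1, this number is $S(R)$, which proves (3).

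Conversely, suppose that $W$ has a constant score. Then (5) gives $\Phi(P)\le\Phi(W)-\mu D(P\|W)$ for all $P$. Taking $P=W_*$ shows that $W=W_*$.

For part 3, use (5) and (6) at $P=W_*$:
$$\begin{aligned}\ln S(R)&\le\mathbb E_{W_*}\ln g_W-\mu D(W_*\|W)\\&=L\ln\mathbb E_Wg_W^{1/L}+(L-\mu)D(W_*\|W)-LD(W_*\|W^+).\end{aligned}$$
By (7), the first term on the last line is at most $\ln S(R)$. Hence $D(W_*\|W^+)\le(1-1/\kappa)D(W_*\|W)$, and so
$$D(W_*\|W_j)\le e^{-j/\kappa}\ln N.$$
Lemma 2 gives $W_*(a,b)^{-\mu}\le S(R)\le N^L$, that is, $W_*(a,b)\ge N^{-\kappa}$. By Pinsker's inequality, every row satisfies
$$\Bigl|\frac{W_j(a,b)}{W_*(a,b)}-1\Bigr|\le N^\kappa\sqrt{e^{-j/\kappa}\ln N}\le\frac\varepsilon{6\kappa}$$
for the stated $j$. Thus $|\ln(W_j/W_*)|\le\varepsilon/(3\kappa)$ on rows, and hence also on marginals. Each of $s$, $|p-1|$, and $|q-1|$ is at most $L\le\kappa$. Therefore $g_{W_j}\le e^\varepsilon S(R)$ on every row, which proves part 3. ∎

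Part 1 makes it safe to stop the iteration at any time. In the range of (1), no step can make the bound worse.

**Proposition 4 (monotone and strict).** *For $p,q\ge1$,*
$$M_{p,q}(R)=M_{p,q}(R;W_0)\ge M_{p,q}(R;W_1)\ge\cdots\to S_{p,q}(R).$$
*For $p,q>1$, we have $S_{p,q}(R)=M_{p,q}(R)$ if and only if every connected component of $R$ is biregular.*

*Proof.* Here $\mu=1$ and $L=s$. Put $f:=g_W^{1/s}$ and substitute $W^+\propto Wf$ into (2). With all expectations taken under $W$,
$$M(R;W^+)=\mathbb E\bigl[f\cdot\mathbb E[f|X]^{p-1}\cdot\mathbb E[f|Y]^{q-1}\bigr]\le\mathbb Ef^s=M(R;W).$$
The inequality uses Hölder with exponents $s$, $s/(p-1)$, $s/(q-1)$, and the fact that conditional expectation does not increase the $L^s$ norm.

Now let $p,q>1$ and suppose that $S(R)=M(R)$. The left half of (5) must then be tight for $P=W_*$ and $W=W_0$. Its slack is
$$(p-1)\bigl(D(P\|W)-D(P_X\|W_X)\bigr)+(q-1)\bigl(D(P\|W)-D(P_Y\|W_Y)\bigr).$$
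By the chain rule, both conditional pmfs of $W_*$ are uniform on neighborhoods. So $W_*$ is constant on each component.

The score is now $\deg(a)^{p-1}\deg(b)^{q-1}/W_*(a,b)$, and it is constant. Hence two rows that share a value have the same pair of degrees, and each component is biregular.

Conversely, if each component is biregular, then $W\propto\deg(a)^{p-1}\deg(b)^{q-1}$ has the constant score $M(R)$. ∎

### 3.2 How to derive (4) and bounds for other queries?

Let $\mathrm{Bal}(Q,\mathbf R)$ be the maximum of $e^{h(V)}$ over polymatroids $h$ that satisfy
$$\Phi_{p,q}(h;u_e,v_e)\le\ln S_{p,q}(R_e)\quad\text{for all atoms }e\text{ and all admissible }(p,q).\tag{8}$$
The constraints at $p=q=1$ make the feasible set bounded, so the maximum is attained.

**Corollary 5 (never looser).** *For every query and input, $|Q(\mathbf R)|\le\mathrm{Bal}(Q,\mathbf R)\le\mathrm{Tree}(Q,\mathbf R)$.*

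*Proof.* The first inequality follows from Section 2.1 and Theorem 3. By (3) and Proposition 1, a tree moment of admissible order $(p,q)$ is at least $S_{p,q}$, so its constraint follows from (8). The only inadmissible orders come from a single vertex with exponent $0$. Those constraints are limits of single-vertex constraints with positive exponents. ∎

Consider the $k$-cycle query with atoms $R_i(v_i,v_{i+1})$, indexed modulo $k\ge3$, and call its size $\#_k$. Submodularity gives
$$h(V)\le h(v_1)+h(v_2|v_1)+\dots+h(v_k|v_{k-1}).$$
Averaging over the $k$ starting points and both directions yields
$$\begin{aligned}h(V)&\le\frac1k\sum_i\Bigl[\frac{h(v_i)+h(v_{i+1})}2+\frac{k-1}2\bigl(h(v_{i+1}|v_i)+h(v_i|v_{i+1})\bigr)\Bigr]\\&=\frac1k\sum_i\Phi_{k/2,k/2}(h;v_i,v_{i+1}).\end{aligned}\tag{9}$$
Thus $\#_k^k\le\mathrm{Bal}^k\le\prod_iS_{k/2,k/2}(R_i)$. The case $k=3$ is (4).

### 3.3 Advantage over the tree bounds

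Improving one constraint need not improve a linear program, because other constraints may compensate. The next theorem therefore compares the full programs. It uses one symmetric relation for all atoms, as do the experiments of [13, 14]. Loops are allowed.

**Theorem 6 (separation).** *Let $k\ge3$ and $1\le t<k/2$ be integers, and put*
$$\gamma:=\frac{k-2t}{2k-2},\qquad\theta:=\frac{2\gamma(t-1+\gamma)}{t+1-\gamma}.$$
*There are symmetric relations $R$, with $N=|R|$ arbitrarily large, on which the $k$-cycle query satisfies*
$$\mathrm{Bal}\le3^k\,\#_k\qquad\text{and}\qquad\mathrm{Tree}\ge3^{-k}(N/5)^\theta\,\#_k.$$

With $t=1$, the exponent $\theta$ is $1/14$, $2/15$, and $9/52$ for $k=3$, $4$, and $5$. With $t=\lfloor\sqrt k\rfloor$ and $k\to\infty$, it tends to $1$.

*Proof.* Take an integer $z\ge2$ and set $\Delta:=z^{2k-2}$ and $n:=z^{k+2t-2}=\Delta^{1-\gamma}$. Since $0<\gamma<1/2$, we have $\sqrt\Delta<n<\Delta$. Also, $n^{k-1}=\Delta^{t-1+k/2}$.

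Start with a *core* of $n$ vertices at level $0$, containing all $n^2$ ordered pairs. Give each vertex at level $j<t$ its own $\Delta$ children at level $j+1$, joined to it in both directions. There are at most $2n\Delta^t$ parent-to-child rows, so $N\le5\Delta^{t+1-\gamma}$. The core alone gives $\#_k\ge n^k$.

*The balanced bound.* Let $p=q=k/2$. Split $R$ into three relations: the core, the parent-to-child rows, and the child-to-parent rows. The moment (1) of the core is $n^k$. The moment of each other piece is at most $2n\Delta^t\cdot\Delta^{k/2-1}=2n^k$.

Let $J$ indicate the piece that contains a random row. Conditioning on $J$ lowers $H(X,Y)$ by at most $\ln3$, and it does not raise $H(X)$ or $H(Y)$. Since $p,q\ge1$, it lowers $\Phi$ by at most $(k-1)\ln3$. Applying (1) to each piece gives $S_{k/2,k/2}(R)\le3^{k-1}\cdot2n^k$. By (9),
$$n^k\le\#_k\le\mathrm{Bal}\le3^kn^k.\tag{10}$$

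*The tree bound.* Put $\rho:=\Delta/n=\Delta^\gamma$ and $\Gamma:=\rho^{2(t-1+\gamma)}$, and note that $n^\gamma=\rho^{1-\gamma}$. Consider a tree moment of order $(p,q)$. Let $\xi:=\sum_wx_w$ and $m:=p+q=|T|+\xi$. We claim that
$$M_{T,x}(R)\ge\Gamma n^m.\tag{11}$$

We build maps by pruning $T$. One round of pruning deletes two leaves from a tree with at least three vertices. After $j\le t$ rounds, a subtree $T_0$ with $|T|-2j$ vertices remains, and every vertex of $T$ is within distance $j$ of it.

Map $T_0$ into the core arbitrarily. Working outward, map each other vertex to a child of the image of its neighbor toward $T_0$. This gives $n^{|T|}\rho^{2j}$ maps. If $j<t$, every image has degree at least $\Delta$. Therefore
$$\frac{M_{T,x}(R)}{n^m}\ge\begin{cases}\rho^{2j+\xi}&\text{if }j<t,\\\rho^{2t}n^{-\xi}&\text{if }j=t.\end{cases}\tag{12}$$

*Case 1: $m\le2t+2\gamma$.* Send all of $T_A$ to one vertex at level $t-1$, and send the vertices of $T_B$ to its children. These maps contribute at least $n\Delta^{t-1+p}$. Exchanging the color classes gives $n\Delta^{t-1+q}$. Hence $M_{T,x}(R)/n^m\ge n^{1-m}\Delta^{t-1+m/2}$. The right side decreases in $m$, and at $m=2t+2\gamma$ it equals $\rho^{2t-1+\gamma}n^{-\gamma}=\Gamma$.

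*Case 2: $m>2t+2\gamma$ and $\xi\le2\gamma$.* Here $|T|>2t$, so $t$ rounds are possible. Then (12) is at least $\rho^{2t}n^{-2\gamma}=\Gamma$.

*Case 3: $m>2t+2\gamma$ and $\xi>2\gamma$.* Prune until $j=t-1$ or $|T_0|\le2$. In the first event, $2j+\xi>2(t-1+\gamma)$. In the second, $2j+\xi=m-|T_0|>2(t-1+\gamma)$. Either way, (12) is at least $\Gamma$.

This proves (11). Now define the polymatroid $h(U):=\ln\Gamma+|U|\ln n$ for nonempty $U$. At every atom, $\Phi_{p,q}(h;u,v)=\ln(\Gamma n^{p+q})$. By (11), $h$ satisfies all tree constraints, so $\mathrm{Tree}\ge\Gamma n^k$. Since $\Gamma\ge(N/5)^\theta$, the theorem follows from (10). ∎

For even cycles on a symmetric relation, no exponent above $1$ is possible. Let $\Lambda\ge1$ be the spectral radius of the adjacency matrix. The path on $k$ vertices with $x=0$ has order $(k/2,k/2)$ and moment at most $N\Lambda^{k-1}$. Since $\#_k$ is the trace of the $k$th power of the matrix, $\#_k\ge\Lambda^k$. Thus (9) gives $\mathrm{Tree}\le N\#_k$.

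### 3.4 A wider range of exponents

Every tree moment has $\max(p,q)\ge1$. Theorem 3 also allows both exponents to be below $1$, and these constraints are not redundant.

**Example 7.** Let $R_1$ be the disjoint union of a star of $n^2$ rows sharing their first value, a star of $n^2$ rows sharing their second value, and $n$ loops. Let $R_2=R_3$ be the identity relation on all these values. Each relation has $\Theta(n^2)$ rows, and $\#_3=n$.

Every tree moment of each relation is at least $n^2$. By (3), so is every balanced moment with $\max(p,q)\ge1$. The polymatroid that equals $\ln n^2$ on all nonempty sets satisfies all these constraints. They therefore cannot give a bound below $n^2$.

Now take $p=q>1/2$ and put $Z:=2n^{2p}+n$. Spread mass $n^{2p}/Z$ evenly over each star, and give mass $1/Z$ to each loop. Every row has score $Z$, so $S_{p,p}(R_1)=Z$.

The identity relation has $S_{p,q}=|R_2|$ for all admissible $(p,q)$. Letting $p,q\to\infty$ in its constraints forces a feasible $h$ to be constant on nonempty sets. Then (8) for $R_1$ reads $h(V)\le\ln Z$. Letting $p\downarrow1/2$ gives $\mathrm{Bal}\le3n$.

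## 4 Optimality

Theorem 3 shows that each constraint in (8) is best possible. This does not by itself rule out a better estimator that uses other constraints, or no entropy at all. In this section we state a converse that covers such estimators, prove it, and reduce (8) to finitely many constraints.

### 4.1 Relations that trees cannot tell apart

An *equitable partition* of $R$ consists of partitions $\{A_i\}$ of $A$ and $\{B_j\}$ of $B$ such that every *block* $R\cap(A_i\times B_j)$ is biregular on $A_i$ and $B_j$. Empty blocks are allowed. Write $R\equiv R'$ if $R$ and $R'$ have equitable partitions with the same cell sizes and the same block sizes.

This is the two-sided form of fractional isomorphism [18], the equivalence tested by color refinement and by tree homomorphism counts [9, 10]. Equivalent relations have the same tree moments. Indeed, by induction on the tree, the contribution of the maps with a given root image depends only on the cell of that image and on the sizes above.

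The *tensor power* $R^{\otimes n}\subseteq A^n\times B^n$ consists of the pairs of strings that form a row of $R$ in every coordinate.

**Theorem 8 (converse).** *For every query $Q$ on binary relations and every input $\mathbf R$,*
$$\mathrm{Bal}(Q,\mathbf R)=\lim_{n\to\infty}\Bigl(\max\bigl\{|Q(\mathbf R')|:R'_e\equiv R_e^{\otimes n}\text{ for all }e\bigr\}\Bigr)^{1/n}.$$
*Here $R'_e$ is chosen separately for each atom, even if several atoms have the same input relation.*

**Corollary 9 (smallest estimator).** *Fix $Q$. Let $\mathcal E$ be a function of the input, with one relation per atom, such that for all inputs:*

- *(a) $\mathcal E(\mathbf R)\ge|Q(\mathbf R)|$;*
- *(b) $\mathcal E(\mathbf R')=\mathcal E(\mathbf R)$ whenever $R'_e\equiv R_e$ for all $e$;*
- *(c) $\mathcal E(\mathbf R^{\otimes n})\le\mathcal E(\mathbf R)^n$ for all $n\ge1$.*

*Then $\mathcal E(\mathbf R)\ge\mathrm{Bal}(Q,\mathbf R)$ for every $\mathbf R$. The estimator $\mathrm{Bal}$ itself satisfies (a)–(c).*

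*Proof.* Each $\mathbf R'$ in Theorem 8 satisfies $|Q(\mathbf R')|\le\mathcal E(\mathbf R')=\mathcal E(\mathbf R^{\otimes n})\le\mathcal E(\mathbf R)^n$. Take $n$th roots. The last assertion follows from Corollary 5 and Lemma 10 below. ∎

Tree moments are multiplicative under tensor powers, so the AGM, PANDA, $\ell_p$, ambidextrous, and caterpillar bounds all satisfy (a)–(c). The corollary makes no claim about estimators that fail (b) or (c). In particular, we do not compare with the degree sequence bound [8].

### 4.2 Proof of the converse

We will realize an optimal polymatroid as a table, and then plant each of its projections inside one block of a tensor power. Four lemmas prepare this.

**Lemma 10 (invariance).** *If $R'\equiv R^{\otimes n}$, then $S_{p,q}(R')=S_{p,q}(R)^n$ for all admissible $(p,q)$. Consequently, $\mathrm{Bal}(Q,\mathbf R')=\mathrm{Bal}(Q,\mathbf R)^n$ if $R'_e\equiv R_e^{\otimes n}$ for all $e$.*

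*Proof.* The product of $n$ copies of $W_*$ has the constant score $S(R)^n$. Hence $S(R^{\otimes n})=S(R)^n$.

Given an equitable partition, induction shows that each iterate $W_j$ of Theorem 3 is constant on blocks, with values determined by the cell and block sizes. Equivalent relations therefore have the same sequence $M(\,\cdot\,;W_j)$, and so the same limit $S$. The last claim holds because polymatroids form a cone. ∎

Define the *profile* of a pmf $P$ on $R$ by
$$\pi(P):=\bigl(H(X),H(Y),H(Y|X),H(X|Y)\bigr),$$
and likewise $\pi(h;u,v):=(h(u),h(v),h(v|u),h(u|v))$. Vectors are compared coordinatewise. For $\lambda\in(0,\infty)^4$,
$$\lambda\cdot\pi=(\lambda_1+\lambda_2)\,\Phi_{p,q},\qquad p=\frac{\lambda_2+\lambda_3}{\lambda_1+\lambda_2},\quad q=\frac{\lambda_1+\lambda_4}{\lambda_1+\lambda_2}.\tag{13}$$
This pair is admissible, and every admissible pair arises, from $\lambda=(q,p,ps,qs)$. Here we use the full range of Theorem 3.

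Put $\psi_R(\lambda):=\max_P\lambda\cdot\pi(P)$. By (3) and (13), the constraints (8) say exactly that $\lambda\cdot\pi(h;u_e,v_e)\le\psi_{R_e}(\lambda)$ for all positive $\lambda$.

**Lemma 11 (one dominating profile).** *A vector $y\in\mathbb R^4$ satisfies $\lambda\cdot y\le\psi_R(\lambda)$ for all $\lambda\in(0,\infty)^4$ if and only if $y\le\pi(P)$ for some pmf $P$ on $R$.*

*Proof.* The "if" direction is immediate. Each coordinate of $\pi$ is continuous and concave in $P$. So the set $C$ of vectors lying below some profile is closed and convex.

If $y\notin C$, some $\lambda$ satisfies $\lambda\cdot y>\sup_{y'\in C}\lambda\cdot y'$. Since $C$ is downward closed, $\lambda\ge0$, and the supremum is $\psi_R(\lambda)$. By continuity, the strict inequality survives a small perturbation that makes $\lambda$ positive. ∎

Given numbers $c_F\ge0$ indexed by the nonempty sets $F\subseteq V$, the function $h_c(U):=\sum_{F\cap U\ne\emptyset}c_F$ is called a *normal* polymatroid. We quote the following result of Abo Khamis, Kolaitis, Ngo, and Suciu.

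**Lemma 12 (normalization; [1, Lemma 3.10]).** *For every polymatroid $h$, there is a normal polymatroid $h_c\le h$ that agrees with $h$ on $V$ and on every singleton.*

In particular, $\pi(h_c;u,v)\le\pi(h;u,v)$ for all $u\ne v$.

**Lemma 13 (rewiring).** *Suppose that a nonempty biregular graph has $\alpha$ left vertices of degree $d_A$ and $\beta$ right vertices of degree $d_B$. Let $\sigma,\tau,\nu$ be positive integers with*
$$\sigma\le\lceil d_B/2\rceil,\qquad\tau\le\lceil d_A/2\rceil,\qquad\nu\le\max\bigl\{1,\tfrac14\min(\alpha/\sigma,\beta/\tau)\bigr\}.$$
*Then some biregular graph with the same four parameters contains $\nu$ vertex-disjoint copies of $K_{\sigma,\tau}$, each with its $\sigma$ vertices on the left.*

*Proof.* Let $m:=\gcd(\alpha,\beta)$. The number of edges is a common multiple of $\alpha$ and $\beta$, so it equals $r\alpha\beta/m$ for an integer $1\le r\le m$. Split each side into $m$ equal groups, indexed modulo $m$. Join left group $i$ completely to right groups $i,\dots,i+r-1$. The resulting degrees are $r\beta/m=d_A$ and $r\alpha/m=d_B$.

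Let $\ell:=\lceil r/2\rceil$. For $0\le j<\lfloor m/\ell\rfloor$, take the $\ell$ consecutive left groups starting at $j\ell$ and the $\ell$ consecutive right groups starting at $j\ell+\ell-1$. Their index differences lie in $[0,2\ell-2]\subseteq[0,r-1]$, so they span a complete bipartite graph.

These graphs are vertex-disjoint. Their sides have sizes $\ell\alpha/m\ge\lceil d_B/2\rceil\ge\sigma$ and $\ell\beta/m\ge\lceil d_A/2\rceil\ge\tau$. Together they contain
$$\Bigl\lfloor\frac m\ell\Bigr\rfloor\cdot\Bigl\lfloor\frac\ell m\min\Bigl(\frac\alpha\sigma,\frac\beta\tau\Bigr)\Bigr\rfloor$$
disjoint copies of $K_{\sigma,\tau}$. Both factors are at least $1$, and $\lfloor y\rfloor\ge y/2$ for $y\ge1$. So the product is at least $\nu$. ∎

*Proof of Theorem 8.* Corollary 5 and Lemma 10 give $|Q(\mathbf R')|\le\mathrm{Bal}(Q,\mathbf R)^n$. It remains to construct inputs that nearly attain this.

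Let $h$ be optimal for (8), and take $h_c$ from Lemma 12. Fix $0<\varepsilon<1$, and let $\Omega$ be the product, over nonempty $F\subseteq V$, of sets of sizes
$$m_F:=\lfloor e^{(1-\varepsilon)nc_F}\rfloor.$$
Each $\omega\in\Omega$ assigns to the variable $v$ the value $\omega_v:=(\omega_F)_{F\ni v}$. Distinct $\omega$ give distinct assignments. Since $\sum_Fc_F=h(V)$,
$$|\Omega|\ge2^{-2^{|V|}}\mathrm{Bal}(Q,\mathbf R)^{(1-\varepsilon)n}.\tag{14}$$

Fix an atom $R(u,v)$. The pairs $(\omega_u,\omega_v)$ form $\nu$ disjoint copies of $K_{\sigma,\tau}$. Here $\nu$, $\sigma$, and $\tau$ are the products of $m_F$ over the sets $F$ that contain both $u$ and $v$, $u$ but not $v$, and $v$ but not $u$, respectively. By Lemma 11, there is a pmf $P$ on $R$, independent of $n$, with
$$\bigl(\ln(\nu\sigma),\ln(\nu\tau),\ln\tau,\ln\sigma\bigr)\le(1-\varepsilon)n\,\pi(h_c;u,v)\le(1-\varepsilon)n\,\pi(P).\tag{15}$$

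Partition $A^n$ and $B^n$ by type, that is, by empirical distribution. Coordinate permutations preserve $R^{\otimes n}$ and act transitively on each cell, so this partition is equitable.

Choose pmfs $P_n\to P$ on $R$ whose values are multiples of $1/n$, and consider the block given by the two marginals of $P_n$. By the standard estimates for type classes [7, Chapter 11], its sides have sizes $\alpha=e^{nH(X)+o(n)}$ and $\beta=e^{nH(Y)+o(n)}$. It contains all $e^{nH(X,Y)+o(n)}$ rows of joint type $P_n$. Hence its parameters satisfy
$$(\ln\alpha,\ln\beta,\ln d_A,\ln d_B)\ge n\,\pi(P)-o(n).\tag{16}$$

We check the hypotheses of Lemma 13 for large $n$. If $H(X|Y)=0$, then $\sigma=1$ by (15). Otherwise, (15) and (16) give $\sigma\le d_B/2$. The same argument applies to $\tau$. If $H(X)=0$ or $H(Y)=0$, then $\nu=1$. Otherwise, $\nu\sigma\le\alpha/4$ and $\nu\tau\le\beta/4$.

Replace the whole block by the graph from Lemma 13. The partition stays equitable, with the same sizes. Then rename the values injectively in each column so that the planted copies become exactly the pairs $(\omega_u,\omega_v)$. The result is a relation $R'\equiv R^{\otimes n}$ that contains all these pairs.

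After doing this for every atom, we have $|Q(\mathbf R')|\ge|\Omega|$. Take $n$th roots in (14), let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### 4.3 Finitely many statistics suffice

The program (8) has infinitely many constraints. A grid that depends on the query only through its number of variables loses very little.

**Proposition 14 (finite synopsis).** *Suppose that every relation has at most $N$ rows, where $N\ge2$, and let $0<\varepsilon\le1$. Put $\eta:=2^{-|V|}\varepsilon$ and $G:=\lceil(4\ln N)/\eta\rceil$. From $G^4$ numbers per relation, computable in $O(NG^7)$ arithmetic operations, a finite linear program gives an estimate between $\mathrm{Bal}$ and $e^\varepsilon\,\mathrm{Bal}$.*

*Proof.* For each $\lambda\in\{1/G,2/G,\dots,1\}^4$, store an upper bound on $\psi_R(\lambda)$ with error at most $\eta/2$. By (13), the corresponding pair $(p,q)$ has $\kappa\le G$. So Theorem 3, with accuracy $\eta/4$, supplies this number in $O(G^3)$ steps. Use the stored numbers to constrain $\lambda\cdot\pi(h;u,v)$ at each atom. This relaxes (8), so the estimate is at least $\mathrm{Bal}$.

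Let $h$ be feasible for the finite program, and fix an atom $R(u,v)$. Given a positive $\lambda$ with largest entry $1$, round it up to a grid point $\lambda'$. The entries of $\pi(P)$ sum to $2H(X,Y)\le2\ln N$, so
$$\lambda\cdot\pi(h;u,v)\le\psi_R(\lambda')+\eta/2\le\psi_R(\lambda)+\eta.$$
Let $\mathbf 1:=(1,1,1,1)$. Since $\lambda\cdot\mathbf 1\ge1$, Lemma 11 gives a pmf $P$ with $\pi(h;u,v)-\eta\mathbf 1\le\pi(P)$.

Take $h_c$ from Lemma 12 and set $c'_F:=\max(c_F-\eta,0)$. Each profile coordinate of $h_{c'}$ is a sum of some of the $c'_F$. It is therefore either $0$ or at least $\eta$ below the same coordinate of $h_c$. Thus $\pi(h_{c'};u,v)\le\pi(P)$.

This holds at every atom, so $h_{c'}$ satisfies (8). Finally, $h(V)\le h_{c'}(V)+2^{|V|}\eta\le\ln\mathrm{Bal}+\varepsilon$. ∎

## 5 Conclusions

Weighting the rows turns the ambidextrous inequality into a sharp one and extends it to all $p,q>0$ with $p+q>1$. For joins of binary relations, the resulting estimate is never worse than the program of all tree moments, and on long cycles it can be better by a nearly linear factor. It is also the smallest estimator that satisfies (a)–(c) of Corollary 9. A valid estimator that improves on it must use information beyond the color refinement of individual relations, or give up submultiplicativity.

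We have run no experiments, so the gain on real datasets remains to be measured. A converse for relations with more than two columns is also left open.
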